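\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrel{\downarrow\downarrow}}

\title{Intrinsic and Reduced Intrinsic Information Vanish Together\\
for Discrete Sources of Finite Entropy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The intrinsic information and the reduced intrinsic information limit the rate at which Alice and Bob can distill a key that is hidden from an eavesdropper Eve.
A theorem of Khesin, Tung, and Vedula states that, for countable random variables of finite entropy, one of these quantities is zero exactly when the other is.
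We give a short proof, which needs finite entropy only for Alice's variable.
It consists of the chain rule, Gibbs' inequality, and one limit of a dominated series, and it uses neither trace distance nor any continuity theorem for information.
When Alice's variable takes at most $d$ values, the same computation shows that the intrinsic information is at most $2+\frac12\log_2 d$ times the reduced intrinsic information.
For even $d$, this factor exceeds the best possible one by at most $\frac32$.
\end{abstract}

\section{Introduction}
\label{intro}

Two parties, Alice and Bob, who share a secret key can communicate in public without revealing their messages to an eavesdropper Eve, however much computing power she has. Public discussion cannot create such a key from nothing, but it can sometimes distill one from correlated observations that Eve knows only in part \cite{Maurer}. The number of key bits obtainable per observation is the \textit{secret-key rate}.

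This rate is difficult to compute, so it is studied through upper bounds. The \textit{intrinsic information} of Maurer and Wolf \cite{MW} measures the correlation left between Alice and Bob after Eve has processed her observation as well as she can. The \textit{reduced intrinsic information} \cite{RW,RSW} also lets Eve buy side information, at a price equal to its entropy. It can be far smaller than the intrinsic information. This made it a natural tool in the search for \textit{bound secrecy} \cite{GW}, that is, for a source with positive intrinsic information and zero secret-key rate.

The main theorem of Khesin, Tung, and Vedula \cite{KTV} closed that route: for countable sources of finite entropy, the two bounds vanish together. Pauwels, Gisin, and Renner \cite{PGR} have since found bound secrecy by other means, and they invoke this theorem to conclude that the reduced intrinsic information can exceed the secret-key rate.

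In this paper we prove the theorem of \cite{KTV} by one short computation. We keep the strategy that \cite{KTV} assigns to Eve: when her side information is nearly constant, she runs the same channel with the constant in its place. The analysis in \cite{KTV} takes four lemmas, which pass from entropy to trace distance and then, with considerably more work, back to entropy. We instead compare the two outputs \textit{conditionally on the side information}. Its most likely value then contributes equally to both and cancels, and Gibbs' inequality bounds the rest.

Section \ref{background} gives the definitions and the three textbook facts that we need. Section \ref{mainresult} contains the whole proof. Section \ref{implications}, on which the proof does not depend, compares it with earlier work and derives quantitative versions of the theorem.

\section{Background}
\label{background}

Alice, Bob, and Eve hold random variables $X$, $Y$, and $Z$ with joint distribution $P_{XYZ}$. Every random variable below has a finite or countably infinite range, and we always assume that $H(X)<\infty$. Logarithms are to base $2$, and sums run over values of positive probability. A channel assigns an output distribution to every symbol of its input alphabet, including symbols that occur with probability zero.

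\begin{definition}
For a random variable $A$, the \textit{conditional mutual information} is
\[ I(X:Y|A):=H(X|A)-H(X|YA). \]
\end{definition}

Both terms are at most $H(X)$, so no assumption on the entropies of $Y$ and $A$ is needed. Letting Eve process her variable leads to the first of our two quantities.

\begin{definition}[\cite{MW}]
\label{def:intrinsic}
The \textit{intrinsic information} is
\[ I(X:Y\downarrow Z):=\inf_{P_{\overline Z|Z}} I(X:Y|\overline Z), \]
where $\overline Z$ is the output of a channel applied to $Z$.
\end{definition}

Letting her also pay for a variable $U$, which may depend on all of $X$, $Y$, and $Z$, leads to the second.

\begin{definition}[\cite{RW,RSW}]
The \textit{reduced intrinsic information} is
\[ I(X:Y\dd Z):=\inf_{P_{U|XYZ}}\bigl(I(X:Y\downarrow ZU)+H(U)\bigr). \]
\end{definition}

We use three standard facts (see \cite[Chapter 2]{CT}). First, conditioning on $U$ changes a mutual information by at most $H(U)$:
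\begin{equation}
\label{chain}
\bigl|I(X:Y|A)-I(X:Y|AU)\bigr|\le H(U).
\end{equation}
Indeed, by the chain rule the difference is $I(X:U|A)-I(X:U|YA)$, and both of these terms lie in $[0,H(U)]$. Second, conditioning on $U$ is an average over its values:
\begin{equation}
\label{average}
I(X:Y|AU)=\sum_u P_U(u)\,I(X:Y|A,U=u),
\quad 0\le I(X:Y|A,U=u)\le H(X|U=u).
\end{equation}
Third, Gibbs' inequality, which is the nonnegativity of relative entropy, gives
\begin{equation}
\label{gibbs}
H(X|U=u)\le\sum_x P(X=x|U=u)\log\frac1{P_X(x)}.
\end{equation}

\section{The Common Zeros of the Standard and Reduced Intrinsic Information}
\label{mainresult}

Our goal is the statement below. It is Theorem 3.1 of \cite{KTV}, without the assumption made there that $Y$ and $Z$ have finite entropy.

\begin{theorem}
\label{maintheorem}
Let $X$, $Y$, $Z$ be countable random variables with $H(X)<\infty$. Then
\[ I(X:Y\dd Z)=0\iff I(X:Y\downarrow Z)=0. \]
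\end{theorem}

A constant $U$ shows that $0\le I(X:Y\dd Z)\le I(X:Y\downarrow Z)$, which settles the implication from right to left. For the other implication we need one lemma. It compares two variables of Eve's that behave alike at one value of $U$.

\begin{lemma}
\label{compare}
Let $X,Y,U,V,W$ be countable random variables with $H(X)$ and $H(U)$ finite, and let $P_U(u_0)>0$. If $XYV$ and $XYW$ have the same distribution given $U=u_0$, then
\[ I(X:Y|V)\le I(X:Y|W)+2H(U)+\sum_x P(X=x,\,U\ne u_0)\log\frac1{P_X(x)}. \]
\end{lemma}

\begin{proof}
We have
\begin{align}
I(X:Y|V)-I(X:Y|W)-2H(U)
&\le I(X:Y|VU)-I(X:Y|WU)\notag\\
&\le \sum_{u\ne u_0}P_U(u)\,H(X|U=u)\label{middle}\\
&\le \sum_x P(X=x,\,U\ne u_0)\log\frac1{P_X(x)}.\notag
\end{align}
The first line is \eqref{chain}, applied to $V$ and to $W$. The second follows from \eqref{average}, because the two terms with $u=u_0$ cancel. The third is \eqref{gibbs}.
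\end{proof}

\begin{proof}[Proof of Theorem \ref{maintheorem}]
Let $\delta>I(X:Y\dd Z)$. By definition, there are a variable $U$ and a channel $C(w|z,u)$ on $ZU$, with output $W$, such that
\[ I(X:Y|W)+H(U)<\delta. \]
Let $u_0$ be a most likely value of $U$. Then
\[ P(U\ne u_0)=1-P_U(u_0)\le\log\frac1{P_U(u_0)}\le H(U)<\delta. \]
Let $V$ be the output of the channel $z\mapsto C(\,\cdot\,|z,u_0)$, which reads only $Z$. Given $U=u_0$, the variables $V$ and $W$ are produced from $Z$ by the same channel, so Lemma \ref{compare} applies and yields
\begin{equation}
\label{bound}
I(X:Y\downarrow Z)\le I(X:Y|V)\le 2\delta+\sum_x\min\{P_X(x),\delta\}\log\frac1{P_X(x)}.
\end{equation}
If $I(X:Y\dd Z)=0$, we may let $\delta\to0$. Each term of the series tends to $0$ and is at most the corresponding term of the convergent series $H(X)=\sum_x P_X(x)\log\frac1{P_X(x)}$. By dominated convergence the right side of \eqref{bound} tends to $0$, so $I(X:Y\downarrow Z)=0$.
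\end{proof}

\begin{remark}
The theorem is unaffected if Eve's outputs are required to have finite entropy, or even finite range, because the infimum in Definition \ref{def:intrinsic} does not change. To see this, label the values of an output $W$ by positive integers. Apply Lemma \ref{compare} with $V=\min\{W,n\}$, with $U$ the indicator of $W>n$, and with $u_0=0$. Both error terms tend to $0$ as $n\to\infty$.
\end{remark}

\section{Implications and Extensions}
\label{implications}

Two ingredients of our proof come from \cite{KTV}: replacing $U$ by its most likely value, and bounding the probability of that value in terms of $H(U)$. The three lines of Lemma \ref{compare} replace the trace distance estimates in Lemmas 3.4 and 3.7 of \cite{KTV}, together with the long continuity argument in Lemma 3.8 of that paper.

For finite alphabets, one could also shorten the original argument by quoting the Alicki--Fannes inequality \cite{AF} or the asymptotic continuity of the intrinsic information \cite{SH,CEHHOR}. Continuity of conditional mutual information in infinite dimensions is studied in \cite{Shirokov}. Such an approach still passes through trace distance, and it leaves the main work to the quoted theorem. A continuity theorem has to handle two arbitrary nearby distributions, whereas our two distributions come with a variable $U$ that marks where they agree. Splitting an entropy along a rare event is itself a familiar device, found in the usual proof of Fano's inequality \cite{CT} and hence in coupling proofs of entropy bounds \cite{Sason}.

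Our proof is also quantitative. Writing $r=I(X:Y\dd Z)$ and letting $\delta$ decrease to $r$ in \eqref{bound}, we obtain, whenever $H(X)<\infty$,
\begin{equation}
\label{modulus}
I(X:Y\downarrow Z)\le 2r+\sum_x\min\{P_X(x),r\}\log\frac1{P_X(x)}.
\end{equation}
If Alice's alphabet is finite, there is a linear bound that depends only on its size.

\begin{theorem}
\label{linear}
If $X$ takes at most $d$ values, and $Y$ and $Z$ are countable, then
\[ I(X:Y\downarrow Z)\le\left(2+\tfrac12\log d\right) I(X:Y\dd Z). \]
For even $d$, the factor cannot be replaced by any number less than $\frac12+\frac12\log d$.
\end{theorem}

\begin{proof}
Choose $\delta$, $U$, $W$, $u_0$, and $V$ as in the proof of Theorem \ref{maintheorem}, and put $p=P_U(u_0)$. We recall why $H(U)\ge2(1-p)$. If $p\ge\frac12$, then $H(U)\ge h(p)\ge2(1-p)$ by concavity of the binary entropy $h$. If $p\le\frac12$, then $H(U)\ge\log\frac1p=1+\log\frac1{2p}\ge2(1-p)$. Since $H(X|U=u)\le\log d$, line \eqref{middle} now gives
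\[ I(X:Y|V)\le I(X:Y|W)+2H(U)+(1-p)\log d\le\left(2+\tfrac12\log d\right)\delta. \]
Letting $\delta$ decrease to $I(X:Y\dd Z)$ proves the inequality.

For the last claim we use an example of Renner and Wolf \cite{RW}. Let $d=2n$, let $B$ be a fair bit, and let $X=(B,X')$ and $Y=(B,Y')$, with $X'$, $Y'$, $Z$ in $\mathbb Z/n\mathbb Z$ distributed as follows.
\begin{itemize}
\item If $B=0$, then $X'$ and $Y'$ are independent and uniform, and $Z=X'+Y'$.
\item If $B=1$, then $X'=Y'=Z$ is uniform.
\end{itemize}
With $U=B$, Eve can output a blank symbol when $B=0$ and output $Z$ when $B=1$. This makes $X$ and $Y$ conditionally independent, so $I(X:Y\dd Z)\le H(B)=1$.

Now let $V$ be the output of any channel on $Z$. The pair $ZV$ is independent of $B$. Given $B=0$, it is also independent of $X'$, and separately of $Y'$. Therefore
\[ I(X:Y|V,B=0)=\log n-H(Z|V),\qquad I(X:Y|V,B=1)=H(Z|V). \]
As each of $X$ and $Y$ determines $B$, the chain rule gives
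\[ I(X:Y|V)=H(B|V)+I(X:Y|VB)=1+\tfrac12\log n. \]
Thus $I(X:Y\downarrow Z)=\frac12+\frac12\log d$.
\end{proof}

\begin{remark}
The right side of \eqref{modulus} cannot be replaced by a bound that tends to $0$ with $r$ uniformly over sources of bounded $H(X)$. Dilute the example above, in the spirit of \cite{RW}: use it with $n=2^m$ with probability $\frac1m$, and otherwise give all three parties a new symbol $\bot$. Then $H(X)=h(\frac1m)+\frac{m+1}m\le3$. Alice and Bob each know which case occurred, so $I(X:Y\downarrow Z)\ge\frac1m(1+\frac m2)>\frac12$. Taking $U=B$ in the first case and $U=\bot$ in the second shows that $r\le h(\frac1m)+\frac1m$, which tends to $0$.

The reason is that conditioning on a rare event can greatly increase the entropy of $X$. The last estimate in the proof of Lemma 3.8 of \cite{KTV} bounds such a conditional entropy by $H(X)$, which is not valid for general events. Inequality \eqref{gibbs} avoids this difficulty.
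\end{remark}

Finally, Theorem 1 of \cite{PGR} exhibits a source with binary $X$ and $Y$ and ternary $Z$ whose secret-key rate is zero and whose intrinsic information is positive. As its authors note, its reduced intrinsic information must then be positive. Theorem \ref{linear} shows that it is at least $\frac25$ of the intrinsic information.

\section{Conclusion}

We have given a short proof that, for countable sources with $H(X)<\infty$, the intrinsic information vanishes exactly when the reduced intrinsic information does. The point is to compare Eve's channel and its frozen version conditionally on her side information, where the main terms cancel exactly. The resulting inequality bounds the intrinsic information in terms of the reduced intrinsic information and Alice's marginal distribution alone. When Alice's variable takes at most $d$ values, it shows that the two quantities differ by a factor of at most $2+\frac12\log d$, and the coefficient of $\log d$ cannot be lowered.

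\end{document}
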